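# THE CRITICAL PRUNING RATIO OF RE-BASIN: A SHARP WORST-CASE LAW IN NEURON ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Re-basin permutes the neurons of several networks so that their weights can be averaged. It has been proposed that re-basin succeeds when the neuron distribution has low Shannon entropy, and that pruning helps by lowering this entropy. We determine how much pruning is needed in the worst case. We study a fixed number $K$ of two-layer mean-field ReLU networks of width $n$, with bounded i.i.d. neurons of entropy at most $H$, where $H\ge1$. Each layer may lose a fraction $p$ of its weights, and fine-tuning may multiply each surviving weight by a factor in $[1/\Lambda,\Lambda]$, for a constant $\Lambda\ge 2K-1$. The critical ratio is

$$p^*=\frac{K-1}{2K-1}\,\min\Big\{1,\frac{H}{\log n}\Big\}.$$

Above it by any fixed factor, the networks can be pruned and aligned so that all their averages have polynomially small error, up to the resolution at which entropy is measured. Below it by any fixed factor, there are instances on which all masks, factors and permutations leave an error of order $\min\{1,H/\log n\}$. That order is already achieved without pruning. For two networks of unrestricted entropy, the threshold is exactly one third. We extend the threshold to mean-field residual networks of fixed depth, and compute the threshold for two networks with uniformly random sign neurons on an explicit task.

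## 1 INTRODUCTION

Two networks are linearly mode connected if the loss stays low on the segment between their parameters. Independently trained networks usually lack linear mode connectivity (LMC), but often gain it once their neurons are aligned, a process called re-basin (Entezari et al., 2021; Ainsworth et al., 2022). Model fusion and federated learning use such alignments to average two or more models (Singh & Jaggi, 2020; Wang et al., 2020).

Our source paper, *Unveiling Linear Mode Connectivity of Re-basin from Neuron Distribution Perspective* (Anonymous), explains re-basin through entropy. Its Theorem 3.3 states an upper bound on the barrier in terms of the entropy of i.i.d. neurons, and its Lemma 4.1 states that pruning lowers entropy. These lead to a procedure: prune every layer at a common ratio, fine-tune, and then re-basin. The analysis gives no lower bound and does not say which ratio to use. Three questions remain:

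1. What is the best guarantee on re-basin that entropy and width can give?
2. How much pruning is needed to improve that guarantee, if the masks are chosen optimally?
3. How does the answer depend on the number of models?

**Our Result (informal):** *In the worst case, a fraction $\min\{1,H/\log n\}$ of the neurons have no partner. For two networks, removing their effect takes a pruning ratio of exactly one third of that fraction.*

Our contributions concern mean-field ReLU networks with bounded i.i.d. neurons, and fine-tuning that preserves signs and changes magnitudes by bounded factors.

1. We find the worst-case critical ratio, including its constant, for every fixed number of two-layer networks (Theorems 3.1 and 3.2). The lower bound concerns the loss itself. It holds even when masks, fine-tuning and permutations are chosen jointly with full knowledge of the task.
2. We show that without pruning the worst-case barrier has order $\min\{1,H/\log n\}$ (subsection 4.1). For two networks with uniformly random sign neurons on our test task, the critical ratio follows a rate-distortion curve (Theorem 4.1).
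3. We show that the worst-case threshold is the same for residual networks of any fixed depth (Theorem 5.1).

## 2 BACKGROUND

### 2.1 Definitions

Let $\sigma(t)=\max\{t,0\}$ and let $|\cdot|$ be the Euclidean norm. Logarithms are natural. A network $\theta=(a_i,w_i)_{i\le n}$ with $n\ge2$ computes

$$f_\theta(x)=\frac1n\sum_{i=1}^n a_i\,\sigma(\langle w_i,x\rangle).$$

We call $w_i$ the *row* of neuron $i$ and $a_i$ its *output weight*.

An *instance* consists of a neuron distribution $\rho$ on $[-1,1]\times\{w\in\mathbb R^D:|w|\le2\}$ and an input distribution with $\mathbb E\langle w,x\rangle^2\le|w|^2$ for all $w$. The dimension $D$ is arbitrary. We draw $K\ge 2$ networks $\theta^1,\dots,\theta^K$, all of whose neurons are i.i.d. from $\rho$. Their common limit and the loss are

$$F(x)=\mathbb E_\rho\, a\,\sigma(\langle w,x\rangle),\qquad L(\theta)=\mathbb E_x|f_\theta(x)-F(x)|.$$

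Each network is nearly a global minimizer, since $\mathbb E L(\theta^k)\le 2/\sqrt n$.

**Definition 2.1 (Neuron Distribution Entropy)** *An instance has entropy at most $H$ at resolution $\Delta\ge0$ if $\rho$ is carried by countably many disjoint measurable cells $c$ of diameter at most $\Delta$, with $\sum_c\rho(c)\log(1/\rho(c))\le H$.*

The discretized entropy of the source paper is the case of grid cells. For discrete $\rho$, resolution $0$ gives the Shannon entropy.

### 2.2 Preliminary of Pruning Followed by Re-basin

**Definition 2.2 (Edit)** *A $(p,\Lambda)$-edit of a network multiplies each scalar weight by its own factor in $\{0\}\cup[1/\Lambda,\Lambda]$ and then permutes the neurons. In each layer, at most a fraction $p$ of the factors are $0$.*

The zeros model unstructured pruning at a common ratio per layer, and the other factors model fine-tuning. Plain re-basin is a $(0,1)$-edit. After editing, the $K$ neurons in position $i$ form *slot* $i$.

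**Definition 2.3 (Fusion Error)** *Let $\mathcal E_{\rm hull}$ be the minimum, over joint choices of $(p,\Lambda)$-edits of the $K$ networks, of the largest loss on the convex hull of the edited networks. Define $\mathcal E_{\rm seg}\le\mathcal E_{\rm hull}$ in the same way, using only the segments between pairs.*

These quantities account for both the damage done by pruning and the loss barrier

$$B(\theta,\theta')=\sup_{\alpha\in[0,1]}\big[L(\alpha\theta+(1-\alpha)\theta')-\alpha L(\theta)-(1-\alpha)L(\theta')\big].$$

If $\mathcal E_{\rm hull}\le\varepsilon$, some edits make all barriers at most $2\varepsilon$, for any labels and any 1-Lipschitz loss. If $\mathcal E_{\rm seg}\ge\varepsilon$, then after any edits, either some network has loss at least $\varepsilon/2$ or some pair has barrier at least $\varepsilon/2$.

## 3 THEORETICAL RESULTS

Throughout, $H\ge1$ may depend on $n$, and $\eta\in(0,1/2]$. We set

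$$\kappa=\frac{K-1}{2K-1},\qquad \lambda=\min\Big\{1,\frac H{\log n}\Big\},\qquad p^*=\kappa\lambda .$$

**Theorem 3.1 (Pruning Above the Critical Ratio)** *There is a constant $C=C(K)$ such that the following hold for every instance with entropy at most $H$ at resolution $\Delta$.*

*(a) If $\Lambda\ge2K-1$ and $p\ge p^*/(1-\eta)$, then $\mathbb E\,\mathcal E_{\rm hull}\le C(\Delta+n^{-\eta/2})$.*

*(b) If $\Lambda\ge 2K-1$ and $p\ge\kappa$, then $\mathbb E\,\mathcal E_{\rm hull}\le Cn^{-1/2}$. This part needs no entropy assumption.*

*(c) If $p=0$ and $\Lambda=1$, then $\mathbb E\,\mathcal E_{\rm hull}\le C(\Delta+\lambda)$.*

The proof is in subsection A.1. Neurons from cells of large mass find partners, and entropy bounds the number of remaining neurons. For $K=2$ we split these into thirds, align their scalar output weights by sorting, and edit them as follows.

| Slots | Network 1 | Network 2 | Output at $\alpha\theta^1+(1-\alpha)\theta^2$ |
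|---|---|---|---|
| first third | $(a,3w)$ | $(a,0)$ | $3\alpha\, a\,\sigma(\langle w,x\rangle)$ |
| second third | $(a',0)$ | $(a',3w')$ | $3(1-\alpha)\,a'\sigma(\langle w',x\rangle)$ |
| last third | $(0,w)$ | $(0,w')$ | $0$ |

Every output is affine in $\alpha$, and each layer loses one third of these weights. Placing subnetworks in disjoint slots is an idea of Kuditipudi et al. (2019). Our main result is that, in the worst case, no more elaborate use of masks does better.

**Theorem 3.2 (Pruning Below the Critical Ratio)** *For $n\ge n_0(K,\eta)$ and every $H\ge1$, there is an instance with entropy at most $H$ at resolution $0$, in dimension $O_{K,\eta}(\log n)$, with the following property. With probability at least $1-1/n$, for all $p\le(1-\eta)p^*$ and all $\Lambda\ge1$,*

$$\mathcal E_{\rm seg}\ \ge\ c\,\eta^4\lambda,\qquad c=c(K,\Lambda)>0.$$

The proof is in subsections A.2 and A.3. A lower bound on weight distances would not suffice, because the errors of different slots can cancel. Pruning even creates new ways to cancel them. For example, a slot containing $(a,0)$ and $(0,w)$ is silent in both networks, but outputs $\alpha(1-\alpha)a\sigma(\langle w,x\rangle)$ between them.

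We exclude cancellation with a task whose loss dominates a sum of nonnegative terms, one for each slot. Unless the output weights of a slot are pruned, its term is small only if its rows are nearly parallel. Making $j$ unrelated sign vectors parallel leaves at most about a fraction $2^{1-j}$ of each. Since $j2^{1-j}\le1$, this never preserves more weights than keeping one row and deleting the others.

## 4 ANALYSIS IN THREE SCENARIOS

### 4.1 Re-basin Without Pruning

Take $K=2$, $p=0$, $\Lambda=1$ and $\Delta=0$. The endpoints have expected loss $O(n^{-1/2})=o(\lambda)$. Theorems 3.1(c) and 3.2 therefore give, for large $n$,

$$\sup_{\text{instances of entropy}\,\le H}\ \mathbb E\min_\pi B(\pi(\theta^1),\theta^2)=\Theta\Big(\min\Big\{1,\frac H{\log n}\Big\}\Big).$$

Low entropy does guarantee a low barrier, as the source paper proposes. However, the best dimension-free guarantee is linear in $H$ and decays only logarithmically with width.

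For constant $H$, pruning slightly more than a fraction $H/(3\log n)$, with $\Lambda=3$, makes the error polynomially small. Pruning slightly less improves its worst case by at most a constant factor.

### 4.2 Neurons with Independent Coordinates

Our lower bounds use the following *test task*. The input $x\in\mathbb R^{1+d}$ equals $(1,0)$, $(0,g)$ or $(1,g)$, each with probability $1/3$, where $g\sim\mathcal N(0,I_d)$. The *sign neuron* of $\xi\in\{\pm1\}^d$ has $a=1$ and $w=(1,\xi/\sqrt d)$. Any distribution on sign neurons gives an instance.

The pruning lemma of the source paper concerns independent coordinates. For independent signs we can find the threshold of the individual instance. Let $h_2$ be the binary entropy in bits.

**Theorem 4.1 (Rate-Distortion Threshold)** *Let $K=2$ and fix $p$ and $\Lambda\ge3$. On the test task, let $\rho$ be uniform on all sign neurons, so that $H=d\log2$. Suppose $n,d\to\infty$ with $\log n/H\to R\in[0,1)$, and define $\delta\in(0,1/2]$ by $h_2(\delta)=1-R$.*

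*(a) If $p>\delta/(1+\delta)$, then $\mathcal E_{\rm seg}\to0$ in probability.*

*(b) If $p<\delta/(1+\delta)$, then $\mathcal E_{\rm seg}$ exceeds a positive constant with probability tending to one.*

The proof is in subsection A.4. At any width subexponential in $d$, this simple distribution already needs the full ratio $1/3$.

### 4.3 The Role of Fine-tuning

Some restriction on fine-tuning is necessary, because shrinking a weight imitates pruning it. Replacing each factor $0$ by $1/\Lambda$ in Theorem 3.1(b) gives error $O_K(n^{-1/2}+1/\Lambda)$ with no pruning. Thus the size of the lower bound must depend on $\Lambda$. The location of the threshold is nevertheless the same for every constant $\Lambda\ge2K-1$.

## 5 APPLICATION TO MODEL FUSION

**Many models.** The constant $\kappa$ equals $1/3,\ 2/5,\ 3/7,\dots$ for $K=2,3,4,\dots$. Pruning half of each layer therefore suffices for any fixed number of wide networks. Theorem 3.1 controls the whole convex hull, while Theorem 3.2 uses only segments. Hence, with one edit per network, connecting all pairs has the same worst-case threshold as connecting all averages.

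**Residual networks.** Consider $x_0=x$ and $x_t=x_{t-1}+f_t(x_{t-1})$ for $t\le T$. Each block $f_t$ is as in subsection 2.1, except that its output weights are vectors in the unit ball of $\mathbb R^D$. Its neurons are i.i.d. from $\rho_t$. Let $\bar x_t$ be the states obtained by replacing each $f_t$ with its mean $F_t$. The loss is $\mathbb E_x|x_T-\bar x_T|$, and edits act on each block separately.

**Theorem 5.1 (Critical Ratio at Fixed Depth)** *Let $n$ be large, $\Lambda\ge2K-1$, and $\varepsilon_n=\sqrt{\log\log n/\log n}$. If every $\rho_t$ has entropy at most $H$ at resolution $\Delta$, and $p\ge p^*/(1-\eta)$, then*

$$\mathbb E\,\mathcal E_{\rm hull}\le C(K,T)\,\big(\Delta+n^{-\eta/2}+\lambda\varepsilon_n\big).$$

*If $p\ge\kappa$, then $\mathbb E\,\mathcal E_{\rm hull}\le C(K,T)\,\varepsilon_n$ with no entropy assumption. Conversely, Theorem 3.2 holds for residual networks of every depth $T$.*

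The proof is in subsection A.5. At resolution $0$, the worst-case error drops from order $\lambda$ to $o(\lambda)$ at $p^*$.

## 6 RELATED WORK

**(Linear) Mode Connectivity.** Entezari et al. (2021) prove LMC modulo permutation for wide two-layer networks at initialization. Ferbach et al. (2024) treat mean-field and deep networks by optimal transport. Their lower bound (Theorem 5.3) concerns the mismatch of pre-activations, so it does not exclude cancellation in the output. Zhan et al. (2025) obtain a dimension-free rate in a teacher-student model, and observe that zero neurons can be paired at no cost. The shrinkage of averaged rows that our test task detects is the variance collapse described by Jordan et al. (2023).

**Pruning and Model Fusion.** The closest construction to ours is that of Kuditipudi et al. (2019), who join dropout-stable networks by piecewise linear paths through disjoint subnetworks. Shevchenko & Mondelli (2020) prove dropout stability in the mean-field regime, and Ferbach et al. (2024) relate it to their framework. Sharma et al. (2024) study the alignment of pruned networks empirically, and call connectivity with one permutation per network *strong* linear connectivity. Li et al. (2024) report that pruning a shared initialization improves LMC. Removing sign conflicts, as in Theorem 4.1(a), resembles TIES-Merging (Yadav et al., 2023). We know of no earlier lower bound on the pruning ratio needed for LMC.

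**Entropy and Random Matching.** The source paper brings in entropy through Euclidean matching asymptotics (Goldman & Trevisan, 2022). The ratio $H/\log n$ is known to govern the worst-case missing mass of a sample (Berend et al., 2017), and our split into heavy and light cells is standard in that setting. The exponent $1-h_2(\delta)$ is Shannon's rate-distortion function for a fair bit. Our contribution is to turn these quantities into sharp thresholds for the loss of pruned networks.

## 7 DISCUSSION AND FUTURE WORK

In our model, entropy and width determine the worst-case pruning ratio for re-basin, including its constant. The results concern optimal masks and do not say that magnitude pruning attains the threshold. The ratio counts weights set to zero, although our construction also leaves other weights without effect. The hard networks are near-minimizers with i.i.d. neurons, and we do not show that SGD produces them. We report no experiments. Open questions include the threshold for deep networks without residual structure, and the correct power of $\eta$ in Theorem 3.2.

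## REFERENCES

S. Ainsworth, J. Hayase, and S. Srinivasa. Git re-basin: Merging models modulo permutation symmetries. arXiv:2209.04836, 2022.

Anonymous. Unveiling linear mode connectivity of re-basin from neuron distribution perspective. Manuscript under double-blind review.

D. Berend, A. Kontorovich, and G. Zagdanski. The expected missing mass under an entropy constraint. *Entropy*, 19(7), 2017.

R. Entezari, H. Sedghi, O. Saukh, and B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. arXiv:2110.06296, 2021.

D. Ferbach, B. Goujaud, G. Gidel, and A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.

M. Goldman and D. Trevisan. Optimal transport methods for combinatorial optimization over two random point sets. arXiv:2209.14615, 2022.

K. Jordan, H. Sedghi, O. Saukh, R. Entezari, and B. Neyshabur. REPAIR: Renormalizing permuted activations for interpolation repair. *ICLR*, 2023.

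R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

Z. Li et al. Improving model fusion by training-time neuron alignment with fixed neuron anchors. arXiv:2402.01342, 2024.

E. Sharma, D. Kwok, T. Denton, D. Roy, D. Rolnick, and G. K. Dziugaite. Simultaneous linear connectivity of neural networks modulo permutation. arXiv:2404.06498, 2024.

A. Shevchenko and M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.

S. P. Singh and M. Jaggi. Model fusion via optimal transport. *NeurIPS*, 2020.

H. Wang, M. Yurochkin, Y. Sun, D. Papailiopoulos, and Y. Khazaeni. Federated learning with matched averaging. *ICLR*, 2020.

P. Yadav, D. Tam, L. Choshen, C. Raffel, and M. Bansal. TIES-Merging: Resolving interference when merging models. *NeurIPS*, 2023.

K. Zhan, P. Li, and L. Wu. Analyzing the role of permutation invariance in linear mode connectivity. arXiv:2503.06001, 2025.

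## APPENDIX

## A DEFERRED PROOFS

### A.1 Proof of Theorem 3.1

Write $\|\cdot\|_1$ for the $L^1$ norm over inputs. On the convex set $\{|a|\le1,\ |w|\le2\}$, the map $(a,w)\mapsto a\sigma(\langle w,\cdot\rangle)$ is bounded by $2$ and is 3-Lipschitz in this norm.

**Part (a).** Call a cell *heavy* if its mass is at least $n^{\eta-1}$. There are at most $n^{1-\eta}$ heavy cells. Merge the other cells into one *light* class, of mass $q$. Then $q(1-\eta)\log n\le H$ and $q\le1$, so $q\le\lambda/(1-\eta)$. Conditioning on the class gives

$$F=\sum_{c\text{ heavy}}\rho(c)F_c+qF_\circ,$$

where $F_c$ and $F_\circ$ are the conditional mean outputs of a neuron.

Let $N_c^k$ and $N_\circ^k$ be the class counts in network $k$. Define

$$m_c=\min_kN^k_c,\qquad \ell=\Big\lfloor\frac{\min\{qn,\ \min_kN_\circ^k\}}{2K-1}\Big\rfloor,$$

$$Z=\sum_{c\text{ heavy}}|m_c-n\rho(c)|+|(2K-1)\ell-qn|.$$

The binomial variance gives $\mathbb E|m_c-n\rho(c)|\le K\sqrt{n\rho(c)}$. By Cauchy–Schwarz,

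$$\mathbb EZ\le Kn^{1-\eta/2}+K\sqrt n+2K. \tag{1}$$

We now fill the slots and evaluate the average of the edited networks with arbitrary convex weights $(\alpha_k)$.

*Heavy slots.* For each heavy cell $c$, fill $m_c$ slots with unedited neurons from $c$. A convex combination of points of $c$ lies within $\Delta$ of every point of $c$. So the output of each such slot is within $3\Delta$ of $F_c$ in $L^1$.

*Light slots.* In each network, split the first $(2K-1)\ell$ light neurons into $2K-1$ consecutive groups of size $\ell$. Given all class labels, these neurons are i.i.d. from the light class. Sort each group by output weight, and put corresponding groups of the $K$ networks in the same slots. Then edit as follows.

- In group $k\le K$, multiply the rows of network $k$ by $2K-1$, and prune the rows of all other networks.
- In the remaining $K-1$ groups, prune all output weights.

Each network loses $(K-1)\ell\le\kappa qn\le pn$ rows and equally many output weights, so this is a valid edit.

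The last $K-1$ groups output zero. By homogeneity of $\sigma$, group $k\le K$ outputs

$$\frac{(2K-1)\alpha_k}{n}\sum_{i=1}^\ell\Big(\sum_l\alpha_la_i^l\Big)\sigma(\langle w_i^k,x\rangle).$$

Its $L^1$ distance from $\alpha_k(2K-1)\ell F_\circ/n$ is at most $(2K-1)/n$ times

$$\Big\|\sum_i\big(a^k_i\sigma(\langle w_i^k,\cdot\rangle)-F_\circ\big)\Big\|_1+\sum_l\Big\|\sum_i(a_i^l-a_i^k)\,\sigma(\langle w_i^k,\cdot\rangle)\Big\|_1. \tag{2}$$

This expression does not depend on $\alpha$. Its first term has conditional mean at most $2\sqrt\ell$. For the other terms, sorting gives

$$\sum_i|a_i^l-a_i^k|=\int_{-1}^1\big|\#\{i:a_i^l\le t\}-\#\{i:a_i^k\le t\}\big|\,dt,$$

whose conditional mean is at most $\sqrt{2\ell}$. Since $\sum_k\alpha_k=1$, the light slots together output $(2K-1)\ell F_\circ/n$, up to an error whose supremum over $\alpha$ has mean $O_K(n^{-1/2})$.

*Remaining slots.* At most $Z$ slots remain. Fill them arbitrarily with the unused neurons. They contribute at most $2Z/n$ in $L^1$. Replacing $m_c$ by $n\rho(c)$ and $(2K-1)\ell$ by $qn$ costs at most another $2Z/n$. Therefore

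$$\mathbb E\,\mathcal E_{\rm hull}\le3\Delta+4\,\mathbb EZ/n+O_K(n^{-1/2}),$$

and (1) proves (a).

**Part (b).** Declare every neuron light. Then $q=1$, $Z\le2K$, and there are no heavy slots.

**Part (c).** Take $\eta=1/2$ and leave the light slots unedited. Their total output and $qF_\circ$ each have norm at most $2q\le4\lambda$. The expected error is thus $O_K(\Delta+\lambda+n^{-1/4})$. Finally, $n^{-1/4}=O(\lambda)$ because $H\ge1$. ∎

### A.2 Three Lemmas on the Test Task

Here $\rho$ is any distribution on sign neurons. Write rows as $w=(b,v)\in\mathbb R\times\mathbb R^d$. Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $b,s\ge0$ define

$$\psi(b,s)=\mathbb E\,\sigma(b+sG)-\Phi(1)\,b-\varphi(1)\,s.$$

**Lemma A.1 (No Cancellation)** *We have $\psi(b,s)\ge\varphi(3/2)\,(b-s)^2/(4(b+s))$, with $0/0=0$. Every network with all $a_i,b_i\ge0$ satisfies*

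$$L(\theta)\ge\frac1{3n}\sum_ia_i\,\psi(b_i,|v_i|).$$

**Proof.** Since $\mathbb P(G>-1)=\Phi(1)$ and $\mathbb E[G\mathbf 1_{G>-1}]=\varphi(1)$,

$$\psi(b,s)=\mathbb E\big[\sigma(b+sG)-(b+sG)\mathbf 1_{G>-1}\big].$$

The integrand is nonnegative, and it vanishes identically when $b=s$. Otherwise let $t=|b-s|/(2(b+s))\le1/2$. The integrand is at least $|b-s|/2$ for $G\in[-1-t,-1]$ if $b>s$, and for $G\in(-1,-1+t]$ if $b<s$. Either interval has probability at least $t\varphi(3/2)$. This proves the first claim.

For the second, consider the linear functional

$$I(f)=\mathbb Ef(1,g)-\Phi(1)f(1,0)-e^{-1/2}\,\mathbb Ef(0,g).$$

For $b\ge0$ it maps $\sigma(\langle(b,v),\cdot\rangle)$ to $\psi(b,|v|)$. In particular $I(F)=\psi(1,1)=0$. Its coefficients have absolute value at most $1$, and each input type has probability $1/3$. Hence $I(f_\theta)=I(f_\theta-F)\le3L(\theta)$. ∎

Now fix edits of $K$ networks of sign neurons. Consider a slot, with edited neurons $(a^k,b^k,v^k)$ and original sign vectors $\xi^k$. For a pair $k\ne l$, divide the coordinates where $v^k$ or $v^l$ is nonzero into four classes:

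1. only $v^k$ is nonzero;
2. only $v^l$ is nonzero;
3. both are nonzero, with equal signs;
4. both are nonzero, with opposite signs.

Let $\omega^{kl}$ be the size of the second largest class, divided by $d$. Let $\omega$ be the maximum of $\omega^{kl}$ over pairs with $(a^k,a^l)\neq(0,0)$, or $0$ if there is no such pair. We write $\omega_i$ for its value in slot $i$.

The *test points* are the points at $t\in\{1/4,1/2,3/4\}$ on each of the $\binom K2$ segments between edited networks.

**Lemma A.2 (Nonparallel Rows Cause Loss)** *There is $c(\Lambda)>0$ such that*

$$\sum_{\text{test points }\theta}L(\theta)\ge\frac{c(\Lambda)}n\sum_i\omega_i^4 .$$

**Proof.** Fix a slot with $\omega>0$ and a pair attaining $\omega$, with vectors $v,v'$. Write

$$|v\wedge v'|^2=|v|^2|v'|^2-\langle v,v'\rangle^2=\sum_{j<j'}(v_jv'_{j'}-v_{j'}v'_j)^2.$$

Suppose $j$ and $j'$ lie in different classes. Then either exactly one of the two products is nonzero, or they have opposite signs. Nonzero entries have magnitude at least $1/(\Lambda\sqrt d)$, so the summand is at least $\Lambda^{-4}d^{-2}$. Summing over the two largest classes gives $|v\wedge v'|^2\ge\omega^2/\Lambda^4$.

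Let $(a_t,b_t,v_t)$ be the interpolated neuron, and put $P=v_{1/4}$ and $Q=v_{3/4}$. Then $P+Q=2v_{1/2}$, $|P\wedge Q|=|v\wedge v'|/2$, and $|P|,|Q|\le\Lambda$. Hence

$$|P|+|Q|-|P+Q|\ \ge\ \frac{|P||Q|-\langle P,Q\rangle}{|P|+|Q|}\ \ge\ \frac{|P\wedge Q|^2}{4\Lambda^3}\ \ge\ \frac{\omega^2}{16\Lambda^7}.$$

Because $b_t$ is affine in $t$, the left side is the second difference of $|v_t|-b_t$ at the three test points. At one of them, therefore, $\big||v_t|-b_t\big|\ge\omega^2/(64\Lambda^7)$. There we also have $a_t\ge1/(4\Lambda)$ and $b_t+|v_t|\le2\Lambda$. Lemma A.1 gives $a_t\psi(b_t,|v_t|)\ge c(\Lambda)\omega^4$.

All terms in Lemma A.1 are nonnegative, so we may sum over slots and test points. ∎

For a slot, let $m_k$ be the fraction of nonzero coordinates of $v^k$. Let $r=\sum_k(1-m_k)$, and let $z$ be the number of pruned output weights. The pruning budgets imply

$$\sum_ir_i\le(1+1/d)Kpn,\qquad\sum_iz_i\le Kpn. \tag{3}$$

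**Lemma A.3 (Parallel Rows Require Pruning)** *In each slot, at least one of the following holds.*

*(i) $r+z\ge K-2K^2\omega$.*

*(ii) $r\ge K-|J|A-2K^2\omega$ for some nonempty $J\subseteq\{1,\dots,K\}$ and signs $(\epsilon_l)_{l\in J}$. Here $A$ is the fraction of coordinates on which all the vectors $\epsilon_l\xi^l$, $l\in J$, agree.*

**Proof.** If $m_k\le3\omega$ whenever $a^k\ne0$, then $r+z\ge K-3K\omega$, which gives (i).

Otherwise choose $k$ with $a^k\neq0$ and $m_k>3\omega$. Put $k$ in $J$, with $\epsilon_k=1$. For each $l\ne k$, one of the classes 1, 3, 4 of the pair $(k,l)$ has relative size above $\omega$. The other three classes then have relative size at most $\omega$.

- If the large class is 1, then $m_l\le3\omega$. Leave $l$ out of $J$.
- If it is 3 or 4, put $l$ in $J$, with $\epsilon_l=1$ or $-1$ respectively. Then $m_l\le m_k+\omega$, and $\epsilon_l\xi^l$ agrees with $\xi^k$ on all but $2\omega d$ coordinates of the support of $v^k$.

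It follows that $m_k\le A+2(K-1)\omega$. So $m_l\le A+2K\omega$ for $l\in J$, while $m_l\le2K\omega$ for $l\notin J$. Summing over $l$ gives (ii). ∎

### A.3 Proof of Theorem 3.2

**The instance.** Set

$$u=(1-\eta/8)\lambda,\qquad M=\lceil8Kun/\eta\rceil,\qquad\gamma=\eta/(16K).$$

Choose codewords $\xi_0,\dots,\xi_M\in\{\pm1\}^d$ such that any $j\le K$ distinct codewords, multiplied by any signs, all agree on at most a fraction $2^{1-j}+\gamma$ of the coordinates. By Hoeffding's inequality, uniformly random codewords fail this condition with probability at most $K(2M+2)^Ke^{-2\gamma^2d}$. So some $d=O_{K,\eta}(\log n)$ suffices, and we take $d\ge4/\eta$.

On the test task, let $\rho$ give mass $1-u$ to the sign neuron of $\xi_0$, and mass $u/M$ to that of each other codeword. Since $\lambda\ge1/\log n$, for large $n$ its entropy is at most

$$u\log(eM/u)\le u\log(16eKn/\eta)\le\lambda\log n\le H.$$

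**Neurons without partners.** Call a neuron *lonely* if its codeword is not $\xi_0$ and occurs only once among all $Kn$ neurons. Their number $N$ satisfies

$$\mathbb EN\ge Knu\,(1-Knu/M)\ge(1-\eta/4)K\lambda n.$$

Changing one neuron changes $N$ by at most $2$. By McDiarmid's inequality,

$$N\ge(1-\eta/2)K\lambda n \tag{4}$$

except with probability $\exp(-K\eta^2\lambda^2n/32)$, which is at most $1/n$ for large $n$. Assume (4) and fix arbitrary edits. The rest of the proof is deterministic.

**The cost of a slot.** Define $\mathrm{cost}_i=r_i/(K-1)+z_i/K$, and let $\nu_i$ be the number of lonely neurons in slot $i$. We claim that

$$\mathrm{cost}_i\ge\nu_i/K-2\gamma-4K\omega_i. \tag{5}$$

In case (i) of Lemma A.3, $\mathrm{cost}_i\ge(r_i+z_i)/K\ge1-2K\omega_i$, which suffices.

In case (ii), let $\mu$ be the largest multiplicity of a codeword in the slot. Let $j$ be the number of distinct codewords indexed by $J$. Then $|J|\le j\mu$ and $A\le2^{1-j}+\gamma$, so

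$$|J|A\le\mu\,j2^{1-j}+K\gamma\le\mu+K\gamma.$$

Using $K/(K-1)\le2$, we obtain

$$\mathrm{cost}_i\ge\frac{K-\mu}{K-1}-2\gamma-4K\omega_i.$$

If $\mu=1$, the first term equals $1\ge\nu_i/K$. If $\mu\ge2$, then $\nu_i\le K-\mu$, because repeated codewords are not lonely. This proves (5).

**The budget.** By (3), the assumption $p\le(1-\eta)\kappa\lambda$, and (4),

$$\sum_i\mathrm{cost}_i\le(1+1/d)\frac{pn}{\kappa}\le(1-3\eta/4)\lambda n\le(1-\eta/4)\frac NK.$$

Let $S$ be the set of slots containing a lonely neuron, so $|S|\le N$. Summing (5) over $S$ gives

$$4K\sum_{i\in S}\omega_i\ \ge\ \frac{\eta N}{4K}-2\gamma N\ =\ \frac{\eta N}{8K}. \tag{6}$$

By Hölder's inequality, $\sum_{i\in S}\omega_i^4\ge N\big(\eta/(32K^2)\big)^4$. Lemma A.2 and (4) now show that one of the $3\binom K2$ test points has loss at least $c(K,\Lambda)\,\eta^4\lambda$. ∎

### A.4 Proof of Theorem 4.1

We use the standard estimate that, for fixed $t\in(0,1/2)$, a Hamming ball of radius $td$ has uniform measure $2^{-d(1-h_2(t))+o(d)}$.

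**Part (a).** Theorem 3.1(b) covers $p\ge1/3$. So assume $p<1/3$, which forces $\delta<1/2$ and $R>0$. Choose $t\in(\delta,1/2)$ with $t(1-p)<p$.

Join a neuron of the first network to a neuron of the second if their Hamming distance is at most $td$. All degrees are binomial, with a common mean that is exponentially large in $d$. By Chernoff's bound, with probability tending to one they are all within a factor $1\pm o(1)$ of this mean. König's theorem partitions the edges of a bipartite graph into as many matchings as its maximum degree. Hence there is a matching of size $(1-o(1))n$.

Put $m=\lceil(1-p)n\rceil$ matched pairs in common slots, and prune all other output weights. In each kept pair, prune the coordinates where the signs disagree. This removes at most $tmd\le pn(d+1)$ first-layer weights from each network for large $n$. Rescale the surviving coordinates of $v_i$ so that $|v_i|=1$, and multiply the kept output weights by $n/m$. These factors lie in $[1,3/2]$.

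The two networks now have identical active neurons, so the whole segment computes one function $f$. Every active neuron has $b=|v|=1$. Thus $f$ and $F$ have the same conditional mean on each of the three input types.

It remains to bound their conditional variances. Each $v_i$ equals $(\xi_i+\xi_i')/(2\sqrt d)$ times a factor of at most $\sqrt2$. Hence $v_iv_i^\top\preceq(\xi_i\xi_i^\top+\xi_i'\xi_i'^\top)/d$. In each network,

$$\mathbb E\Big\|\frac1n\sum_i\xi_i\xi_i^\top-I_d\Big\|_F^2\le\frac{d^2}n\to0.$$

So with probability tending to one,

$$|\nabla_gf|^2\le\Big\|\frac1m\sum_{i\text{ kept}}v_iv_i^\top\Big\|_{\rm op}=O(1/d).$$

Likewise $|\nabla_gF|^2\le1/d$. The Gaussian Poincaré inequality, $\operatorname{Var}h(g)\le\mathbb E|\nabla h(g)|^2$, now bounds the loss on the segment by $O(d^{-1/2})$.

**Part (b).** Choose $t\in(0,\delta)$ with $p<t/(1+t)$. Call a neuron of the first network *isolated* if its sign vector is at distance more than $td$ from every sign vector of the second network, and from their negatives. A given neuron fails to be isolated with probability at most $2n\,2^{-d(1-h_2(t))+o(d)}\to0$. By Markov's inequality, with probability tending to one, all but $o(n)$ neurons are isolated.

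Fix any edits, and apply Lemma A.3 to a slot containing an isolated neuron. In case (ii), $|J|A\le\max\{1,2(1-t)\}=2-2t$. Both cases therefore give

$$\frac{r_i}{2t}+\frac{z_i}2\ge1-\frac{4\omega_i}t.$$

By (3), the left sides sum to at most $(1+1/d)\,pn\,(1+1/t)$. For large $d$, this is at most $(1-c)n$ for a constant $c>0$. So the average of the $\omega_i$ is bounded below by a positive constant. Jensen's inequality and Lemma A.2 finish the proof. ∎

### A.5 Proof of Theorem 5.1

**One block.** Subsection A.1 uses scalar output weights only when it sorts them to bound the second part of (2). We replace that step. If $\ell<\sqrt n$, each term of that part is at most $4\sqrt n$ for any ordering, which suffices. So assume $\ell\ge\sqrt n$.

Let $j=\lfloor\log n/(4\log\log n)\rfloor$. Let $\Pi$ project onto the top $j$ eigenvectors of $\mathbb E[aa^\top\mid\text{light}]$, with $\Pi=I_D$ if $j\ge D$. Put $\Pi^\perp=I_D-\Pi$. The trace is at most $1$, so the remaining eigenvalues are at most $1/j$.

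Partition the unit ball of the range of $\Pi$ into at most $(5\sqrt j)^j\le n^{1/4}$ sets of diameter at most $j^{-1/2}$. Within each group, fill as many slots as possible with $K$ neurons whose projections $\Pi a$ lie in the same set. As in (1), the expected number of other slots is at most $K\sqrt{\ell n^{1/4}}\le K\ell n^{-1/8}$. Therefore

$$\mathbb E\sum_i|\Pi(a_i^l-a_i^k)|\le\ell\,\big(j^{-1/2}+2Kn^{-1/8}\big).$$

For the orthogonal part, put $s_i=\sigma(\langle w_i^k,x\rangle)$. For every network $l$,

$$\Big|\sum_is_i\,\Pi^\perp a_i^l\Big|^2\le\Big\|\sum_i\Pi^\perp a^l_i(\Pi^\perp a_i^l)^\top\Big\|_{\rm op}\ \sum_is_i^2.$$

The operator norm does not depend on the ordering. Bounding the centered sum in Frobenius norm shows that its mean is at most $\ell/j+\sqrt\ell$. Also $\mathbb E_x\sum_is_i^2\le4\ell$.

Thus the second part of (2) has mean $O_K(\ell\varepsilon_n)$. Since $\ell/n\le q$, the bounds of subsection A.1 hold with an extra term $O_K(q\varepsilon_n)$. Here $q\le2\lambda$ in part (a), and $q=1$ in part (b).

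**Composition.** Edit every block in this way. The edits do not depend on the input distribution, and every averaged block is $2(2K-1)$-Lipschitz.

From $|F_t(x)|\le\mathbb E_{\rho_t}|\langle w,x\rangle|$, induction gives $\mathbb E\langle w,\bar x_t\rangle^2\le9^t|w|^2$. The states $\bar x_t$ are independent of the sampled neurons. By homogeneity, the one-block bound applies to the input $\bar x_{t-1}$ with an extra factor $3^{t-1}$. For any average of the edited networks,

$$|x_t-\bar x_t|\le(4K-1)\,|x_{t-1}-\bar x_{t-1}|+|f_t(\bar x_{t-1})-F_t(\bar x_{t-1})|.$$

Iterating proves both upper bounds.

**Lower bound.** In the first block use the instance of subsection A.3, with output vector $a=D^{-1/2}(1,\dots,1)$ and $D=d+1$. Let all weights of later blocks be zero. They remain zero under edits.

Each output coordinate of the first block, multiplied by $\sqrt D$, is a scalar network of edited sign neurons. By Cauchy–Schwarz, the residual loss is at least the average of these $D$ scalar losses. Lemma A.2 and (5) hold for each coordinate. The budget (3), and hence (6), holds on average over the coordinates. Hölder's inequality over pairs of a slot and a coordinate gives the same bound $c(K,\Lambda)\,\eta^4\lambda$. ∎
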